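# Locating extrema of eigenvalue trajectories by local Fréchet regression, with applications to minimax rates and inference for the age of minimum connectivity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When networks are regressed on age, the age of minimum connectivity is estimated by minimizing the Fiedler value along the fitted trajectory. We determine how the accuracy of this estimate depends on the rest of the spectrum. The main tool is a dimension-free perturbation inequality for the minimizer of any ordered eigenvalue of a smooth matrix trajectory. It involves the geometric mean of the two adjacent spectral gaps, where classical bounds involve the smaller gap. For correlation matrix valued responses we obtain the minimax rate as a function of the gaps, and local Fréchet regression attains it without knowing them. For the minimum of the Fiedler value, the hardest gaps are those at the noise level, while large gaps and exact multiplicities are both harmless. For the maximum, exact multiplicities give the slowest rate. We also construct confidence sets that adapt to the gaps, and show that the Wald interval for the age of minimum connectivity is asymptotically exact at every multiplicity.

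KEY WORDS: Random objects, Fiedler value, Spectral gap, Matrix perturbation, Minimax rates, Brain connectivity.

## 1 Introduction

Correlation matrices and networks are among the most widely studied random objects. Their dependence on a covariate such as age is described by a trajectory of conditional Fréchet means, which can be estimated by local Fréchet regression (Petersen and Müller, 2019) or its local polynomial version (Schötz, 2022). Scientific conclusions often concern one feature of this trajectory, for instance the time at which a summary is smallest.

Chen and Müller (2022) studied this problem and estimated the age at which the Fiedler value (Fiedler, 1973) of the mean brain network is minimal. For a Lipschitz summary that grows quadratically around its minimizer, their argument bounds the location error by the square root of the uniform error of the trajectory. With $m$ observations, they obtain a rate arbitrarily close to $m^{-1/6}$. The theory for the trajectory itself has since been extended and sharpened (Im and Jeon, 2026; Im and Kurisu, 2026; Chang and Hu, 2026). Even with the optimal uniform rate for smoothness $s$, however, this argument gives only $(\log m/m)^{s/(4s+2)}$, which is slower than $m^{-1/4}$ for every $s$.

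The extremum of a smooth real-valued function can be located at the rate $m^{-(s-1)/(2s+1)}$ (Müller, 1989; Tsybakov, 1990; see also Belitser et al., 2012). An ordered eigenvalue need not be smooth where it meets a neighbor, so these results do not apply. The literature on eigenvalue optimization provides Lipschitz stability of minimizers under nondegeneracy conditions, and square root stability under quadratic growth (Overton and Womersley, 1995; Shapiro and Fan, 1995; Bonnans and Shapiro, 2000). The eigenvector bound of Davis and Kahan (1970) suggests that errors are amplified by the reciprocal of the smaller adjacent gap. We know of no sharp bound in terms of the gaps, and of no minimax result for this problem.

We therefore ask how large a spectral gap is needed to locate the extremum of an eigenvalue, and what happens when the gap is smaller. With $b=m^{-1/(2s+1)}$, the minimax rate for locating a minimum turns out to be

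$$
\rho_m=b^{s-1}+\min\Big\{b^{s/2},\ \sqrt{\sigma}+\frac{b^{s}}{\sqrt{\Delta_-\Delta_+}}\Big\}. \tag{1}
$$

Here, at the minimizer, the lower eigenvalues are at distance at least $\Delta_-$, and each higher eigenvalue is at distance at most $\sigma$ or at least $\Delta_+$. For the Fiedler value, a gap of the order of the squared bandwidth already gives the scalar rate.

Section 2 contains the perturbation inequality behind (1). The minimax rates are given in Section 3 and confidence sets in Section 4. All proofs are in the Supplementary Material.

## 2 Stability of the Location of an Eigenvalue Minimum

Write $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues of a symmetric $N\times N$ matrix and $\|\cdot\|$ for the operator norm. Fix an index $k$ and a trajectory of symmetric matrices $A(t)$, $|t-t_*|\le 2h$. For constants $0<\kappa\le1\le M$, $0\le\Delta_-\le1$ and $0\le\sigma\le\Delta_+\le1$, we assume the following.

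**(A1)** $\|A'(t)\|\le M$ and $\|A'(t)-A'(u)\|\le M|t-u|$ for all $t,u$.

**(A2)** $\lambda_k(A(t))-\lambda_k(A(t_*))\ge\kappa(t-t_*)^2$ for all $t$.

**(A3)** The differences $g_j=\lambda_j(A(t_*))-\lambda_k(A(t_*))$ satisfy $g_j\le-\Delta_-$ for $j<k$, and $g_j\notin(\sigma,\Delta_+)$ for $j>k$.

Assumption (A2) is the growth condition of Chen and Müller (2022) with exponent two. Assumption (A3) concerns the single time $t_*$, and eigenvalues may cross at other times. If $k=1$, one can take $\Delta_-=1$. If $k=N$, one can take $\sigma=0$ and $\Delta_+=1$. Maxima are covered by passing to $-A$.

**Theorem 1.** *Assume (A1)–(A3), and let $\hat A=A+E$ with $E$ symmetric. Suppose that $|t-t_*|\le h$ and*

$$
\|E(t_*)\|\le\varepsilon_0,\qquad \|E(t)-E(t_*)\|\le\varepsilon_1|t-t_*|,\qquad \lambda_k(\hat A(t))\le\lambda_k(\hat A(t_*)).
$$

*Then, reading a ratio with zero denominator as $+\infty$,*

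$$
|t-t_*|\le\frac{84M}{\kappa}\Big[\varepsilon_1+\min\Big\{\sqrt{\varepsilon_0},\ \sqrt\sigma+\frac{\varepsilon_0}{\sqrt{\Delta_-\Delta_+}}\Big\}\Big]. \tag{2}
$$

The constant does not depend on $N$ or $k$, and no gap or growth condition is imposed on $\hat A$. The result also applies to multivariate $t$, by restriction to the line through $t_*$ and $t$. The term $\sqrt{\varepsilon_0}$ is the classical one. The new part is the second entry of the minimum.

The geometric mean has a simple interpretation. Suppose $\Delta_+\le\Delta_-$ and that $A'$ couples the $k$th eigenvector to its upper neighbor with strength $c$. The eigenvector then turns at speed $c/\Delta_+$, and the eigenvalue acquires curvature $-2c^2/\Delta_+$. At a minimum this curvature must be offset, and the lower eigenvalues can supply at most order $1/\Delta_-$. So the speed is at most of order $(\Delta_-\Delta_+)^{-1/2}$. For $k=1$ this is analogous to the inequality of Glaeser (1963) for nonnegative functions. The proof uses a different argument, because the gaps may close between $t_*$ and $t$.

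## 3 Minimax Rates for the Location of Extrema

### 3.1 Model and Estimation

Let $\mathcal M$ be the space of $r\times r$ correlation matrices with the Frobenius metric $d_F$, where $r\ge3$ is fixed. We observe i.i.d. copies $(U_j,V_j)$, $j=1,\dots,m$, of a pair $(U,V)\in[0,1]\times\mathcal M$. Since $\mathcal M$ is convex, the conditional Fréchet mean is $\nu(t)=\mathbb E(V\mid U=t)$.

Following Chen and Müller (2022), we associate with a symmetric matrix $R$ with unit diagonal the graph Laplacian

$$
\mathcal L(R)=\sum_{i<l}(R_{il})_+\,(e_i-e_l)(e_i-e_l)^\top .
$$

We regard it as an operator on the orthogonal complement of the constant vector, which has dimension $N=r-1$. The Fiedler value is then $\lambda_1(\mathcal L(R))$. By the Cauchy–Schwarz inequality, $\|\mathcal L(R)-\mathcal L(R')\|\le\sqrt r\,d_F(R,R')$.

Fix a sign and an index $k$, and put $A(t)=\pm\mathcal L(\nu(t))$ and $\Lambda(t)=\lambda_k(A(t))$. The target is the minimizer $t_*$ of $\Lambda$.

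*Example 1.* With the positive sign and $k=1$, $t_*$ is the age of minimum connectivity.

*Example 2.* With the negative sign and $k=N$, $t_*$ is the age of maximum connectivity.

Fix $s\ge2$ and put $\ell=\lceil s\rceil-1$. We use the following conditions.

**(K0)** The kernel $K$ is a symmetric, infinitely differentiable density, positive on $(-1,1)$ and zero elsewhere.

**(R0)** The density $f$ of $U$ satisfies $1/M\le f\le M$.

**(R1)** In Frobenius norm, $\nu',\dots,\nu^{(\ell)}$ are bounded by $M$, and $\nu^{(\ell)}$ is $(s-\ell)$-Hölder with constant $M$.

**(D1)** $t_*\in[1/4,3/4]$, and $\Lambda(t)-\Lambda(t_*)\ge\kappa(t-t_*)^2$ on $[0,1]$.

**(D2)** $\nu(t_*)\succeq\kappa I$, and all entries of $\nu(t_*)$ have absolute value at least $\kappa$.

No smoothness of the conditional distribution is required beyond that of its mean. Condition (D2) keeps $\nu(t_*)$ away from the boundary of $\mathcal M$ and from the threshold in $\mathcal L$.

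Let $\mathcal F$ be the class of distributions satisfying (R0), (R1) and (D1). Let $\mathcal F(\sigma,\Delta_-,\Delta_+)$ be the subclass that also satisfies (D2) and (A3). The three spectral parameters may depend on $m$.

With $\psi(x)=(1,x,\dots,x^\ell)^\top$ and $x_j=(U_j-t)/b$, define

$$
\hat\Psi(t)=\frac1{mb}\sum_j\psi(x_j)\psi(x_j)^\top K(x_j),\qquad
w_j(t)=\frac1{mb}\psi(0)^\top\hat\Psi(t)^{-1}\psi(x_j)K(x_j).
$$

The estimates are

$$
\hat\nu(t)=\operatorname*{argmin}_{z\in\mathcal M}\sum_jw_j(t)\,d_F^2(V_j,z),\qquad
\hat\Lambda(t)=\lambda_k(\pm\mathcal L(\hat\nu(t))),\qquad
\hat t=\operatorname*{argmin}_{t\in[0,1]}\hat\Lambda(t).
$$

We take the smallest minimizer, and set $\hat t=0$ if some $\hat\Psi(t)$ is singular. The weights sum to one, so $\hat\nu(t)$ is the projection onto $\mathcal M$ of $\bar\nu(t)=\sum_jw_j(t)V_j$. For $s=2$ this is the estimator of Chen and Müller (2022).

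### 3.2 Rates of Convergence

Put $\Delta_0=1/80$ and assume $\Delta_\pm\le\Delta_0$. Parameters that impose no restriction are fixed by convention: $\Delta_-=\Delta_0$ if $k=1$, and $\sigma=0$, $\Delta_+=\Delta_0$ if $k=N$.

**Theorem 2.** *Assume (K0), let $b=m^{-1/(2s+1)}$, and define $\rho_m$ by (1).*

*(i) Uniformly over $\mathcal F(\sigma,\Delta_-,\Delta_+)$, $\hat t-t_*=O_P(\rho_m)$. Uniformly over $\mathcal F$, $\hat t-t_*=O_P(b^{s/2})$.*

*(ii) Let $\kappa\le1/640$ and let $M$ be sufficiently large, depending on $r$ and $s$. There is $c_0=c_0(r,s)>0$ such that, for all large $m$ and all values of the spectral parameters,*

$$
\inf_{\tilde t}\ \sup_{\mathcal F(\sigma,\Delta_-,\Delta_+)}P\big(|\tilde t-t_*|\ge c_0\rho_m\big)\ge\frac14,
$$

*where the infimum is over all estimators.*

A single bandwidth is therefore optimal for all gaps, and no logarithmic factor is lost. Taking $\Delta_-\Delta_+=0$ shows that the minimax rate over $\mathcal F$ is $m^{-s/(4s+2)}$. For $s=2$ the rate is $m^{-1/5}$ whatever the spectrum. For $s>2$ the spectrum matters, and it affects the two examples differently.

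**Corollary 1.** *In Examples 1 and 2, let $g_*$ be the gap at $t_*$ between the Fiedler value and the next Laplacian eigenvalue. Take $b,\kappa,M$ as in Theorem 2.*

*(i) Consider the members of $\mathcal F$ that satisfy (D2) and whose remaining Laplacian eigenvalues at $t_*$ exceed the Fiedler value by at least $\Delta_0$. Under each restriction below, the minimax rates are as shown.*

| Restriction | Range of $g$ | Age of minimum | Age of maximum |
|---|---|---|---|
| $g_*\ge g$ | $b^2\le g\le\Delta_0$ | $b^{s-1}$ | $b^{s-1}$ |
| $g_*\ge g$ | $b^s\le g\le b^2$ | $b^s/\sqrt g$ | $b^s/\sqrt g$ |
| $g_*\le g$ | $b^{2s-2}\le g\le b^s$ | $\sqrt g$ | $b^{s/2}$ |
| $g_*\le g$ | $0\le g\le b^{2s-2}$ | $b^{s-1}$ | $b^{s/2}$ |

*(ii) Without (D2), the minimax rate for the age of minimum connectivity is $b^{s/2}$, even over the members of $\mathcal F$ with $g_*\ge\Delta_0$.*

The minimum is thus hardest to locate when the gap equals the estimation error $b^s$ of the trajectory. Two eigenvalues that coincide at $t_*$ are both minimized there, so confusing them does no harm. A maximum can occur where two eigenvalues cross at a small angle, and such a crossing is hard to locate. Part (ii) shows that an edge weight slowly crossing the threshold has the same effect on a minimum.

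## 4 Confidence Sets for the Location of Extrema

Because Theorem 1 makes no structural assumption on $\hat A$, a confidence set can be valid over all of $\mathcal F$ and still adapt to the spectrum. For constants $J,J'$, let $I=\{t\in[0,1]:|t-\hat t|\le Jb\}$. Let $\mathcal B$ be the set of continuously differentiable trajectories $\tilde\nu$ of symmetric matrices with unit diagonal such that

$$
\|\tilde\nu-\bar\nu\|_F+b\,\|\tilde\nu'-\bar\nu'\|_F\le J'b^s\quad\text{on }I .
$$

Let $\mathcal C$ consist of all minimizers over $I$ of $\lambda_k(\pm\mathcal L(\tilde\nu(\cdot)))$, as $\tilde\nu$ ranges over $\mathcal B$.

**Corollary 2.** *Assume (K0), and let $b=m^{-1/(2s+1)}$ and $\alpha\in(0,1)$. There are $J,J',C$, depending only on $\alpha,r,s,M,\kappa,K$, such that the following holds for large $m$. Under every distribution in $\mathcal F$, $P(t_*\in\mathcal C)\ge1-\alpha$. Under every distribution in any $\mathcal F(\sigma,\Delta_-,\Delta_+)$, $P(\operatorname{diam}\mathcal C\le C\rho_m)\ge1-\alpha$.*

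For Example 1 there is also an explicit interval. Let $\hat v\in\mathbb R^r$ be a unit Fiedler vector of $\mathcal L(\hat\nu(\hat t))$. The delta method for a simple eigenvalue gives the standard error $\hat\varsigma/\hat\Lambda''(\hat t)$, where

$$
\hat\varsigma^2=\sum_jw_j'(\hat t)^2\Big[\sum_{i<l:\ \hat\nu_{il}(\hat t)>0}\big(V_{j,il}-\hat\nu_{il}(\hat t)\big)(\hat v_i-\hat v_l)^2\Big]^2 .
$$

At a multiple eigenvalue, estimated eigenvalues typically have non-Gaussian limits (Eaton and Tyler, 1991), and the ordinary bootstrap fails (Dümbgen, 1993). The standard error for the location nevertheless remains correct. We need one more condition.

**(R2)** The density $f$ and the conditional covariance matrix of $(V_{il})_{i<l}$ given $U=t$ are continuous at $t_*$, and this covariance matrix is nonsingular at $t_*$.

Let $\mathcal L_0$ be the linear map that agrees with $\mathcal L$ near $\nu(t_*)$. Let $Z_0,Z_1$ be independent centered Gaussian matrices with the covariance of $\mathcal L_0(V)$ given $U=t_*$. Let $\mathcal V$ be the Fiedler eigenspace at $t_*$, and let $v$ minimize $v^\top Z_0v$ over its unit vectors. With $\dagger$ denoting the pseudoinverse, put

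$$
H=\big[A''-2A'(A-\Lambda I)^\dagger A'\big]_{t=t_*},\qquad
K^*(x)=\psi(0)^\top\Big(\int\psi\psi^\top K\Big)^{-1}\psi(x)K(x).
$$

**Theorem 3.** *In Example 1, fix a distribution satisfying (R0)–(R2), (D1) and (D2) with $s>2$. Assume (K0), $mb^5\to\infty$ and $mb^{2s+1}\to0$. Whatever the dimension of $\mathcal V$,*

$$
\sqrt{mb^3}\,(\hat t-t_*)\xrightarrow{d}\Big(\frac{\int (K^{*\prime})^2}{f(t_*)}\Big)^{1/2}\frac{v^\top Z_1v}{v^\top Hv},
\qquad
\frac{\hat\Lambda''(\hat t)\,(\hat t-t_*)}{\hat\varsigma}\xrightarrow{d}N(0,1).
$$

The error in the level of the trajectory selects the eigenvector, and the error in its slope moves the minimizer. These errors are asymptotically independent, so the first limit is a Gaussian scale mixture, and studentizing removes the random scale. Unlike Corollary 2, Theorem 3 concerns a fixed distribution and makes no claim of uniform coverage.

## Supplementary Material: Theoretical Details

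### S.1 Proofs of Results in Section 2

We use Weyl's inequality, the Courant–Fischer formula, and the following theorem of Ostrowski (1959). If $X$ is symmetric and $S$ is positive definite, then $\lambda_k(SXS)=\vartheta\lambda_k(X)$ for some $\vartheta\in[\lambda_1(S)^2,\lambda_N(S)^2]$.

Without loss of generality, $t_*=0$ and $\lambda_k(A(0))=0$. Let $P_-$, $P_0$ and $P_+$ be the spectral projections of $A(0)$ for $(-\infty,0)$, $[0,\sigma]$ and $(\sigma,\infty)$. The key step shows that quadratic growth survives when all directions outside the range of $P_0$ are lowered by a multiple of $\Delta_-\Delta_+$.

**Lemma S.1.** *Assume (A1)–(A3) with $\Delta_\pm>0$, and put $\tau=\kappa\Delta_-\Delta_+/(220M^2)$. For $|t|\le h$,*

$$
\lambda_k\big(A(t)-\tau(I-P_0)\big)\ge\kappa t^2/4-2\sigma .
$$

*Proof.* Put $B(u)=A(u)-A(0)P_0$. Then $B(u)\preceq A(u)$ and $\lambda_k(B(u))\ge\kappa u^2-\sigma$. Write $B_0=B(0)=B_+-B_-$, where $B_\pm=\pm A(0)P_\pm\succeq\Delta_\pm P_\pm$, and put $|B_0|=B_++B_-$.

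Let $\Delta=\max(\Delta_-,\Delta_+)$ and $\eta=\kappa\Delta/(55M^2)\le1/4$. Define

$$
(P,a,S)=\begin{cases}(P_-,\ 1-\eta,\ I+\eta P_-)&\text{if }\Delta_-\ge\Delta_+,\\ (P_+,\ 1+\eta,\ I-\eta P_+)&\text{otherwise.}\end{cases}
$$

In both cases $\Delta P\preceq|B_0|$. Put $D=B(t)-B_0$ and $X=aB_0+D$.

We first compare $X$ with the trajectory at the rescaled time $t/a$. By (A1),

$$
\|aB(t/a)-X\|=\Big\|t\int_0^1\{B'(ut/a)-B'(ut)\}\,du\Big\|\le M\eta t^2 .
$$

Hence $\lambda_k(X)\ge\frac45\kappa t^2-\frac54\sigma-M\eta t^2$. The eigenvalues of $S$ lie in $[3/4,5/4]$, so Ostrowski's theorem gives

$$
\lambda_k(SXS)\ge\tfrac9{20}\kappa t^2-2\sigma-2M\eta t^2. \tag{S.1}
$$

We next compare $SXS$ with $B(t)$. In the two cases, $B_0-aSB_0S$ equals

$$
\eta B_++(\eta-\eta^2-\eta^3)B_-\qquad\text{and}\qquad(\eta+\eta^2-\eta^3)B_++\eta B_-,
$$

respectively. Thus $B_0-aSB_0S\succeq\frac\eta2|B_0|$. For a unit vector $x$, the bound $\|D\|\le M|t|$ gives

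$$
x^\top(SDS-D)x=(Sx-x)^\top D(Sx+x)\le3\eta M|t|\,\|Px\|\le\frac{\eta\Delta}4\|Px\|^2+\frac{9\eta M^2t^2}{\Delta}.
$$

Since $B(t)-SXS=(B_0-aSB_0S)+(D-SDS)$, it follows that

$$
B(t)-\frac\eta4|B_0|\succeq SXS-\frac{9\eta M^2t^2}\Delta I. \tag{S.2}
$$

Now $2M\eta+9\eta M^2/\Delta\le\kappa/5$. By (S.1), the $k$th eigenvalue of the left side of (S.2) is therefore at least $\kappa t^2/4-2\sigma$. Finally, $A(t)\succeq B(t)$ and $\frac\eta4|B_0|\succeq\tau(I-P_0)$. ∎

*Proof of Theorem 1.* Weyl's inequality and (A2) give $\kappa t^2\le\varepsilon_1|t|+2\varepsilon_0$, so

$$
|t|\le\varepsilon_1/\kappa+\sqrt{2\varepsilon_0/\kappa}. \tag{S.3}
$$

We may now assume $\Delta_\pm>0$, in which case $P_-$ has rank $k-1$. Let $e$ be the minimum of $x^\top E(0)x$ over unit vectors in the range of $P_0$, attained at $v$. Put $F=E(0)-eI$, so that $\|F\|\le2\varepsilon_0$. For a unit vector $x$, write $x_0=P_0x$ and $x_1=x-x_0$. Then

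$$
|x^\top Fx-x_0^\top Fx_0|=|x_1^\top F(x+x_0)|\le4\varepsilon_0\|x_1\|\le\tau\|x_1\|^2+4\varepsilon_0^2/\tau. \tag{S.4}
$$

Since $x_0^\top Fx_0\ge0$, this implies

$$
E(t)\succeq\big(e-4\varepsilon_0^2/\tau-\varepsilon_1|t|\big)I-\tau(I-P_0).
$$

Lemma S.1 then yields

$$
\lambda_k(\hat A(t))\ge\kappa t^2/4-2\sigma+e-4\varepsilon_0^2/\tau-\varepsilon_1|t| .
$$

Now take $x$ in the $k$-dimensional space spanned by $v$ and the range of $P_-$. There $x_0^\top Fx_0=0$ and $x^\top A(0)x\le\sigma-\Delta_-\|x_1\|^2$. As $\tau\le\Delta_-$, (S.4) and the Courant–Fischer formula give

$$
\lambda_k(\hat A(0))\le\sigma+e+4\varepsilon_0^2/\tau .
$$

The last two displays imply $\kappa t^2/4\le\varepsilon_1|t|+3\sigma+8\varepsilon_0^2/\tau$. Therefore

$$
|t|\le\frac{4\varepsilon_1}\kappa+\sqrt{\frac{12\sigma}\kappa}+\frac{\sqrt{7040}\,M\varepsilon_0}{\kappa\sqrt{\Delta_-\Delta_+}} .
$$

Together with (S.3), this proves (2). ∎

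### S.2 Proofs of Results in Section 3

Constants $C$ below do not depend on $m$ or on the spectral parameters. The next lemma collects standard properties of local polynomial smoothing.

**Lemma S.2.** *Assume (K0), $b\to0$ and $\epsilon:=b^s+(mb)^{-1/2}\le2b^2$. Uniformly over $\mathcal F$, $\hat t-t_*=O_P(b)$ and, for fixed $J$ and $0\le q\le\min(\ell,2)$,*

$$
\sup_{|t-t_*|\le Jb}\|\bar\nu^{(q)}(t)-\nu^{(q)}(t)\|_F=O_P(\epsilon b^{-q}).
$$

*Proof.* Partition $[0,1]$ into equal cells whose length is between $b/(16(\ell+1))$ and $b/(8(\ell+1))$. The assumptions imply $mb/\log m\to\infty$. By Chernoff's bound, with probability tending to one, every cell contains between $mb/C$ and $Cmb$ design points. Condition on such a design.

Each window $[t-b/2,t+b/2]\cap[0,1]$ contains $\ell+1$ pairwise nonadjacent cells. Lagrange interpolation at one point from each of these cells shows that $\hat\Psi(t)\succeq I/C$. Differentiating the weights then gives

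$$
|w_j^{(q)}(t)|\le\frac{C}{mb^{q+1}}\mathbf 1\{|U_j-t|\le b\},\qquad q\le3. \tag{S.5}
$$

For polynomials $p$ of degree at most $\ell$, the identity $\sum_jw_j(t)p(U_j)=p(t)$ holds for all $t$ and can be differentiated. Applied to a Taylor polynomial of $\nu$, it bounds the bias of $\bar\nu^{(q)}$ by $Cb^{s-q}$ for $q\le\ell$.

By (S.5), the centered part of $\bar\nu^{(q)}$ has second moment at most $C/(mb^{2q+1})$ for $q\le3$. On any interval $W$ of length at most $b$, enlarged to length $b$ if necessary,

$$
\sup_W\|g\|_F^2\le2b^{-1}\int_W\|g\|_F^2+2b\int_W\|g'\|_F^2 .
$$

Applying this to the centered part gives

$$
\mathbb E\sup_W\|\bar\nu^{(q)}-\nu^{(q)}\|_F^2\le C\epsilon^2b^{-2q},\qquad q\le\min(\ell,2). \tag{S.6}
$$

This proves the second assertion.

Projection onto $\mathcal M$ is nonexpansive, so $|\hat\Lambda-\Lambda|\le\sqrt r\,\|\bar\nu-\nu\|_F$. By (D1),

$$
\kappa(\hat t-t_*)^2\le\sqrt r\,\big\{\|(\bar\nu-\nu)(\hat t)\|_F+\|(\bar\nu-\nu)(t_*)\|_F\big\}. \tag{S.7}
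$$

By (S.6), (S.7) and Markov's inequality, the event $ib\le|\hat t-t_*|<(i+1)b$ has conditional probability at most $C\epsilon^2/(ib)^4\le Ci^{-4}$. Summing over large $i$ proves the first assertion. ∎

*Proof of Theorem 2(i).* Lemma S.2 and (S.7) give the rate $b^{s/2}$ over $\mathcal F$.

Under (D2), let $\mathcal N$ be the set of symmetric matrices with unit diagonal at Frobenius distance less than $\kappa$ from $\nu(t_*)$. Its members are positive definite and have the sign pattern of $\nu(t_*)$. On $\mathcal N$, projection onto $\mathcal M$ is therefore the identity, and $\mathcal L$ agrees with a linear map $\mathcal L_0$.

Thus (A1)–(A3) hold with $h=\kappa/(8M)$ and with $\sqrt rM$ in place of $M$. For fixed $J$, with probability tending to one, $\bar\nu(t)\in\mathcal N$ whenever $|t-t_*|\le Jb$. Apply Theorem 1 at $t=\hat t$ with $E=\pm\mathcal L_0(\bar\nu-\nu)$. By Lemma S.2, we can take $\varepsilon_0=O_P(b^s)$ and $\varepsilon_1=O_P(b^{s-1})$. ∎

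*Proof of Theorem 2(ii).* We use Le Cam's two-point method. Put $x=t-1/2$ and $\theta=cb^s$, where $c\le1/64$ is a small constant depending only on $r$ and $s$. Then $4\sqrt\theta\le b/2$. Fix a smooth function $\phi$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$.

**Reduction to small matrices.** Each construction below gives symmetric matrices $Q(x)$ and $G(x)$ of size at most three. The entries of $Q$ are quadratic polynomials with bounded coefficients, and $\|Q\|+\theta\le3$. The matrix $G$ is affine in $x$, and $\|G\|\le\theta$ for $|x|\le b$. A designated ordered eigenvalue $\lambda$ satisfies

$$
\lambda(Q(0))=0,\qquad\lambda(Q(x))\ge x^2/4. \tag{S.8}
$$

Moreover, $\Lambda_1(x)=\lambda\big(Q(x)+\phi(x/b)G(x)\big)$ satisfies, for some $|\delta|\le\sqrt\theta$,

$$
\Lambda_1(x)-\Lambda_1(\delta)\ge(x-\delta)^2/4\qquad\text{for }|x|\le4\sqrt\theta. \tag{S.9}
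$$

On this range $\phi(x/b)=1$. Outside it, Weyl's inequality and $\Lambda_1(\delta)\le\Lambda_1(0)\le\theta$ give

$$
\Lambda_1(x)-\Lambda_1(\delta)\ge x^2/4-2\theta\ge(x-\delta)^2/16. \tag{S.10}
$$

For $i=0,1$, extend $Q+i\phi(x/b)G$ to a block diagonal $N\times N$ matrix $Q_i$ by adding diagonal entries $\pm5$. Choose these entries so that the designated eigenvalue becomes the $k$th.

Let $O$ be an $r\times N$ matrix with orthonormal columns orthogonal to the constant vector. Define $\nu_i$ to have unit diagonal and off-diagonal entries $\frac12\mp\frac1{40}(OQ_iO^\top)_{jl}$. These entries are at least $3/8$, and $\nu_i\succeq I/4$. Since $OQ_iO^\top$ has zero row sums,

$$
\pm\mathcal L(\nu_i)=\pm\tfrac r2I+\tfrac1{40}Q_i
$$

in the basis given by $O$. Hence (D1) and (D2) hold, with minimizers $1/2$ and $1/2+\delta$. The added eigenvalues are at distance at least $1/20>\Delta_0$ from the $k$th. Condition (R1) holds because the $q$th derivative of $\phi(x/b)G$ is $O(b^{s-q})$.

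Let $U$ be uniform and put $V=\nu_i(U)+\Xi$. Here $\Xi$ is symmetric, has zero diagonal and is independent of $U$. Its upper entries are independent, with density $4r\cos^2(2\pi rz)$ on $|z|\le1/(4r)$. Then $\|\Xi\|<1/4$, so $V\in\mathcal M$.

The square root of this density is Lipschitz and compactly supported. The squared Hellinger distance between the two samples is therefore at most

$$
Cm\int\|\nu_1-\nu_0\|_F^2\le Cm\theta^2b=Cc^2 .
$$

For small $c$, their total variation distance is at most $1/2$. Every estimator then errs by at least $|\delta|/2$ with probability at least $1/4$ under one of the two distributions. It remains to give one construction satisfying (A3) for each part of (1).

**(a) The term $b^{s-1}$.** Take the scalars $Q=x^2$ and $G=-\theta x/b$. Then $\delta=\theta/(2b)$.

**(b) The term $\min(b^{s/2},\sqrt\sigma)$.** We may assume $k<N$. Put $\delta^2=\min(\theta,\sigma)$ and

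$$
Q=\operatorname{diag}\big(x^2,\ (x-\delta)^2+\delta^2\big),\qquad G=\operatorname{diag}(\delta^2,-\delta^2).
$$

Designate the smaller eigenvalue. Conditions (S.8) and (S.9) follow from $y^2+z^2\ge(y\pm z)^2/2$. At both minimizers the upper gap of $A$ is $2\delta^2/40\le\sigma$, so (A3) holds.

**(c) The term $\min(b^{s/2},b^s/\sqrt{\Delta_-\Delta_+})$.** Choose $D_\pm\in[\Delta_\pm/\Delta_0,1]$ with

$$
D_-D_+=\max\{b^s,\ \Delta_-\Delta_+/\Delta_0^2\}.
$$

Put $\omega=(D_-D_+)^{-1/2}$. Then $\theta\omega^2\le c$ and $\theta\le cD_\pm$.

Suppose first that $k<N$ and $D_+\le D_-$. This includes $k=1$, where $D_-=1$. With $q=\sqrt{D_+/D_-}$, define

$$
Y_\theta=\begin{pmatrix}-D_-&x&0\\ x&0&qx+\theta\\ 0&qx+\theta&D_+\end{pmatrix}\ \text{ if }k>1,\qquad
Y_\theta=\begin{pmatrix}x^2&qx+\theta\\ qx+\theta&D_+\end{pmatrix}\ \text{ if }k=1.
$$

Take $Q=x^2I+Y_0$ and $G=Y_\theta-Y_0$. Designate the middle eigenvalue in the first case and the smaller one in the second.

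In both cases $\det Y_0=0$. The diagonal entries show that the largest eigenvalue of $Y_0$ and of $Y_\theta$ is at least $D_+$. If $k>1$, the smallest is at most $-D_-$. Thus $\lambda(Y_0)=0$, which gives (S.8).

By Weyl's inequality, $\mu(x)=\lambda(Y_\theta(x))$ satisfies $|\mu|\le\theta$. The adjacent gaps are therefore at least $D_\pm/2$. After division by $40$ they are at least $\Delta_\pm$, which gives (A3).

To verify (S.9), put $u=\omega x$, $y=\theta/D_+$ and $z=\mu/D_+$. Taking a Schur complement in the eigenvalue equation gives

$$
z=\frac{u^2}{1+\gamma z}-\frac{(u+y)^2}{1-z}, \tag{S.11}
$$

where $\gamma=q^2$ if $k>1$ and $\gamma=0$ if $k=1$. For $|x|\le4\sqrt\theta$ we have $|u|\le4\sqrt c$ and $|y|,|z|\le c$.

By the implicit function theorem, for small $c$ equation (S.11) has a unique small solution $z=\zeta(u,y)$. This solution is smooth, with derivatives bounded uniformly in $\gamma\in[0,1]$. It satisfies $\zeta(u,0)=0$ and $\zeta_{uy}(0,0)=-2$. Hence $|\zeta_{uu}|\le Cy$ and $\zeta_u(0,y)\in[-3y,-y]$. In the original variables,

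$$
|\mu''|\le C\theta\omega^2\le1,\qquad-3\theta\omega\le\mu'(0)\le-\theta\omega .
$$

So $\Lambda_1=x^2+\mu$ has second derivative in $[1,3]$ on this range. Its minimizer $\delta$ lies in $[\theta\omega/3,3\theta\omega]$, and $3\theta\omega\le\sqrt\theta$. This proves (S.9), and

$$
\theta\omega=c\min\big\{b^{s/2},\ \Delta_0b^s/\sqrt{\Delta_-\Delta_+}\big\}.
$$

In the remaining case, $k>1$ and $D_-\le D_+$. Interchange $D_-$ and $D_+$ and replace $Y_\theta$ by $-Y_\theta$, using the $2\times2$ form when $k=N$. Then $\Lambda_1=x^2-\mu$, and the same argument applies with $\delta<0$.

The largest of the three separations is at least a constant multiple of $\rho_m$. ∎

*Proof of Corollary 1.* (i) The upper bounds follow from Theorem 2(i). For the minimum, take $(\sigma,\Delta_+)=(0,g)$ in the first two rows and $(g,\Delta_0)$ in the last two. For the maximum, take $\Delta_-=g$ in the first two rows and $\Delta_-=0$ in the last two.

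Constructions (a) and (c) give the lower bounds in the first two rows. For the minimum, (b) gives the third row. The fourth row follows from (a) with $Q$ and $G$ multiplied by the $2\times2$ identity.

For the maximum, put $2\delta^2=\theta$ and designate the larger eigenvalue in

$$
Q=x^2I+2\delta x\operatorname{diag}(1,-1),\qquad G=-2\delta^2\operatorname{diag}(1,-1).
$$

Then $\lambda(Q)=x^2+2\delta|x|$ and $\lambda(Q+G)=x^2+2\delta|x-\delta|$. Conditions (S.8) and (S.9) hold, and $g_*=0$ under both distributions. This gives the last two rows.

(ii) The upper bound is in Theorem 2(i). For the lower bound, again put $2\delta^2=\theta$. For $i=0,1$, let $\nu_i$ have $(1,2)$ entry $a_i$ and all other entries above the diagonal equal to $p$, where

$$
a_i=\frac{\delta\{x-i\delta\phi(x/b)\}}{40},\qquad p=\frac14+\frac{x^2-2\delta x}{40(r-2)} .
$$

Then $\nu_i\succeq(1-2p-|a_i|)I\succeq I/4$. The eigenvalues of $\mathcal L(\nu_i)$ are $(r-2)p+2(a_i)_+$, which is simple, and $rp$. The gap thus exceeds $\Delta_0$, and the Fiedler value is

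$$
\frac{r-2}4+\frac1{40}\Big[x^2-2\delta x+2\delta\big(x-i\delta\phi(x/b)\big)_+\Big].
$$

For $i=0$ the bracket vanishes at zero and is at least $x^2$. For $i=1$ it satisfies (S.9). The two brackets differ by at most $\theta$, so (S.10) also holds. The same noise and the same two-point argument complete the proof. ∎

### S.3 Proofs of Results in Section 4

*Proof of Corollary 2.* By Lemma S.2, we can choose $J$ and then $J'$ so that the event $\{t_*\in I,\ \nu\in\mathcal B\}$ has probability at least $1-\alpha$ throughout $\mathcal F$. On this event $t_*\in\mathcal C$.

Suppose also that (D2) and (A3) hold. On the same event, for large $m$, every $\tilde\nu\in\mathcal B$ maps $I$ into $\mathcal N$. Apply Theorem 1 to each of its minimizers, with $E=\pm\mathcal L_0(\tilde\nu-\nu)$, $\varepsilon_0=2\sqrt rJ'b^s$ and $\varepsilon_1=\varepsilon_0/b$. All points of $\mathcal C$ are then within a constant multiple of $\rho_m$ of $t_*$. ∎

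*Proof of Theorem 3.* Translate time and subtract a constant multiple of $I$, so that $t_*=0$ and $\Lambda(0)=0$. Put $A_0=A(0)$ and $d=\dim\mathcal V$, and let $P$ be the projection onto $\mathcal V$. With $a=(mb)^{-1/2}$, the bandwidth conditions state that $b^s=o(a)$ and $a=o(b^2)$.

As in the proof of Theorem 2, we may work with $\hat A=A+E$, where $E=\mathcal L_0(\bar\nu-\nu)$. Lemma S.2 and Theorem 1, with $\sigma=0$ and a fixed $\Delta_+>0$, give $\hat t=O_P(a/b)$.

**Step 1: Consequences of minimality.** For a unit vector $y\in\mathcal V$, the function $y^\top A(t)y$ is nonnegative and vanishes at zero. Hence

$$
PA'(0)P=0. \tag{S.12}
$$

With $y_t=y-tA_0^\dagger A'(0)y$, Taylor expansion gives $y_t^\top A(t)y_t=\frac12t^2y^\top Hy+o(t^2)$. By (D1), $y^\top Hy\ge2\kappa$.

**Step 2: The Gaussian limit.** In probability,

$$
\hat\Psi(0)\to f(0)\int\psi\psi^\top K,\qquad b\hat\Psi'(0)\to-f(0)\int(\psi\psi^\top K)'=0 .
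$$

Therefore, uniformly over $|U_j|\le b$,

$$
mbf(0)\,w_j(0)=K^*(U_j/b)+o_P(1),\qquad mb^2f(0)\,w_j'(0)=-K^{*\prime}(U_j/b)+o_P(1). \tag{S.13}
$$

The biases are negligible, the responses are bounded, and $\int K^*K^{*\prime}=0$. The Lindeberg theorem, conditionally on the design, gives

$$
\big(E(0)/a,\ bE'(0)/a\big)\xrightarrow{d}(\beta_0Z_0,\ \beta_1Z_1), \tag{S.14}
$$

where $\beta_0^2=\int(K^*)^2/f(0)$ and $\beta_1^2=\int(K^{*\prime})^2/f(0)$.

**Step 3: Nondegeneracy.** The graph of positive entries of $\nu(t_*)$ is connected. Otherwise (D2) would force the Fiedler value to vanish near $t_*$, contradicting (D1). Its edge vectors $y_{il}=P(e_i-e_l)$ therefore span $\mathcal V$.

By (R2), $PZ_0P=\sum\xi_{il}y_{il}y_{il}^\top$, where the coefficient vector $\xi$ has a density. The discriminant of this operator on $\mathcal V$ is a polynomial in $\xi$. It is not identically zero. Indeed, give widely separated positive weights to a basis among the $y_{il}$ and zero weight to the others, and apply Ostrowski's theorem. Thus $PZ_0P$ almost surely has simple spectrum on $\mathcal V$. The same representation shows that $\Sigma(y)=\operatorname{Var}(y^\top Z_1y)>0$ for every unit vector $y\in\mathcal V$.

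Let $v_m$ be a lowest unit eigenvector of $PE(0)P$ on $\mathcal V$. By (S.14),

$$
\big(v_mv_m^\top,\ bE'(0)/a\big)\xrightarrow{d}\big(vv^\top,\ \beta_1Z_1\big).
$$

Also, the eigenvalue gaps of $PE(0)P/a$ on $\mathcal V$ are bounded away from zero in probability.

**Step 4: Local expansion.** The following estimates are uniform over $|t|\le Ja/b$, for fixed $J$. Write $\hat A(t)=A_0+F$. By Lemma S.2 and (S.12),

$$
\|F\|=O_P(a/b),\qquad PFP=PE(0)P+O_P(a^2/b^2),\qquad a^2/b^2=o(a).
$$

We use the quadratic residual bound of Mathias (1998). It states that deleting off-diagonal blocks of norm $\varepsilon$ from a symmetric matrix changes each ordered eigenvalue by at most $\varepsilon^2/g$, where $g$ is the distance between the spectra of the two diagonal blocks. It follows that the $d$ lowest eigenvalues $\hat\lambda_i$ of $\hat A(t)$ equal those of $PE(0)P$ on $\mathcal V$ up to $o_P(a)$.

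For the corresponding unit eigenvectors $\hat u_i$, the eigenvalue equation gives

$$
\|(I-P)\hat u_i\|=O(\|F\|),\qquad PFP\hat u_i=\hat\lambda_iP\hat u_i+O(\|F\|^2).
$$

By Step 3, $\hat\lambda_1$ is simple with probability tending to one, $(\hat\lambda_2-\hat\lambda_1)^{-1}=O_P(1/a)$, and $\hat u_1=\pm v_m+o_P(1)$. The derivative formulas for a simple eigenvalue then read

$$
\hat\Lambda'=\hat u_1^\top\hat A'\hat u_1,\qquad
\hat\Lambda''=\hat u_1^\top\hat A''\hat u_1-2\sum_{i\ge2}\frac{(\hat u_i^\top\hat A'\hat u_1)^2}{\hat\lambda_i-\hat\lambda_1}.
$$

Lemma S.2 gives $\hat A'=A'(0)+O_P(a/b)$ and $\hat A''=A''(0)+o_P(1)$. By (S.12), the terms with $2\le i\le d$ are $O_P(a/b^2)=o_P(1)$. For the remaining terms, $\sum_{i>d}\hat u_i\hat u_i^\top/(\hat\lambda_i-\hat\lambda_1)=A_0^\dagger+o_P(1)$. Hence

$$
\hat\Lambda''(t)=v_m^\top Hv_m+o_P(1).
$$

At $t=0$ we have $\|F\|=O_P(a)$, so (S.12) gives

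$$
\hat\Lambda'(0)=v_m^\top E'(0)v_m+o_P(a/b).
$$

Since $\hat t=O_P(a/b)$ and $\hat\Lambda'(\hat t)=0$ with probability tending to one, the mean value theorem yields

$$
\hat t=-\frac{v_m^\top E'(0)v_m}{v_m^\top Hv_m}+o_P(a/b).
$$

This proves the first limit, because $Z_1$ and $-Z_1$ have the same law.

**Step 5: Studentization.** Since $\hat t=o_P(b)$, (S.5) shows that the expansion of $w_j'(0)$ in (S.13) also holds for $w_j'(\hat t)$. With probability tending to one, $\hat\nu(\hat t)$ has the sign pattern of $\nu(t_*)$. The law of large numbers, applied to the finitely many products of residual entries, gives

$$
mb^3\hat\varsigma^2=\beta_1^2\,\Sigma(v_m)+o_P(1).
$$

The studentized statistic therefore converges in distribution to $-v^\top Z_1v/\sqrt{\Sigma(v)}$. This variable is standard normal conditionally on $Z_0$, and hence unconditionally. ∎
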